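# How Width, Depth and Activation Determine the Parameter Magnitude of Super-Expressive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan et al. (2026) approximate functions of smoothness $s$ on $[0,1]^D$ within $\varepsilon$ by a fixed network with floor, ReLU, ReQU and reciprocal activations. Its parameter magnitude $P$ satisfies $\log P=O(H^2\log H)$, where $H=\varepsilon^{-D/s}$. We determine how far this can be improved. For their activations, the optimal uniform error at width $W$ and depth $L$ is of order $(W^2L\,2^L\log(WP))^{-s/D}$, with constants independent of $W$, $L$ and $P$. When the reciprocal is replaced by an arbitrary non-polynomial analytic piece $\sigma$, the optimal $\log P$ at fixed architecture is of order $H+\log(1/E_d(\sigma))$ with $d=H^{\Theta(1/(WL^2))}$. Here $E_d(\sigma)$ is the error of best polynomial approximation of degree $d$. Thus there is a second obstruction besides metric entropy, and the product $WL^2$ decides when it is active.

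**Keywords:** fixed-architecture approximation, super-expressive activation, parameter magnitude, lower bounds, Chinese Remainder Theorem

## 1 Introduction

### 1.1 Background and Our Result

A family of activations is super-expressive if a single architecture approximates every continuous function on the cube to every accuracy. Yarotsky (2021) proved that the floor function, together with any function that is analytic and non-polynomial on an interval, forms such a family. His argument gives no bound on the parameters.

Fan et al. (2026) obtained a bound by taking the reciprocal as the analytic function, adding ReLU and ReQU, and storing the target through the Chinese Remainder Theorem (CRT). They present their estimate $\log P=O(H^2\log H)$ as dual to the classical theory, in which the parameters are bounded and the architecture grows. They name two limitations: the size of the parameters and the special choice of activations. We prove two-sided bounds that address both.

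- **Fixed architectures with an analytic activation.** Replace the reciprocal by a non-polynomial $\sigma$ that is analytic on $[-1,1]$ and has affine tails. Theorem 1 bounds the optimal $\log P$ above and below by $H+\log(1/E_d(\sigma))$, with $d=H^{\Theta(1/(WL^2))}$. For example, if $\log(1/E_d)\asymp d^\tau$, the entropy order $H$ becomes attainable at $WL^2\asymp\tau$. We also construct entire activations that are super-expressive but force arbitrarily fast parameter growth in every architecture.

- **Growing architectures with the reciprocal activation.** For the activations of Fan et al., Theorem 2 shows that the optimal error is of order $(W^2L2^L\log(WP))^{-s/D}$. At fixed architecture, this halves their exponent, removes their logarithm, and rules out further improvement. The same formula covers bounded parameters and every regime in between.

All lower bounds allow real parameters of unlimited precision.

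### 1.2 Related Work

**Parameter bounds in super-expressive approximation.** Fixed-size universality goes back to Maiorov and Pinkus (1999). Elementary activations were found by Yarotsky (2021) and Zhang et al. (2022), and Beknazaryan (2022) bounded integer weights for a specially built activation.

The closest results concern $s\le1$. Li et al. (2026) combine an exponential with a triangular wave and prove the sharp $L^p$ rate $(W^2\log(eWP))^{-s/D}$ for $p<\infty$ at fixed depth. Their lower bound on the magnitude covers globally Hölder activations, which excludes the floor. Cheng et al. (2026) attain $\Theta(H)$ bits in the uniform norm with a purpose-built piecewise constant activation. So the order $H$ is already known for particular activations. Our contributions are the dependence on the activation, lower bounds that exceed the entropy, and the dependence on depth, for every $s>0$.

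**Computation with the floor function.** Adamczewski and Konieczny (2023) proved that finitely valued sequences built from polynomials and floors have polynomial subword complexity. Lemma 3 follows the idea of that result and tracks the dependence on degree, width and depth. Mansour, Schieber and Tiwari, and also Bshouty, evaluate a polynomial by reading one digit of a large product; see Lürwer-Brüggemeier and Ziegler (2007). Section 5 uses their device with a power in place of a division. We also use the tabulation of small subproblems (Arlazarov et al., 1970) and layer-by-layer counting of sign patterns (Bartlett et al., 2019).

## 2 Preliminaries

Logarithms are in base 2, $[n]=\{0,\dots,n-1\}$, and $\Omega=[0,1]^D$. We fix $s=r+\gamma$ with $r\in\mathbb N_0$ and $\gamma\in(0,1]$, and write $H=\varepsilon^{-D/s}$.

**Definition 1 (Hölder Ball).** The class $\mathcal F$ consists of all $f\in C^r(\Omega)$ such that $|\partial^\alpha f|\le1$ for $|\alpha|\le r$, and $|\partial^\alpha f(\mathbf x)-\partial^\alpha f(\mathbf y)|\le\|\mathbf x-\mathbf y\|_\infty^\gamma$ for $|\alpha|=r$.

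**Definition 2 (Networks).** Let $\rho_j(t)=\max\{t,0\}^j$. A network of depth $L$ has $L-1$ hidden layers and an affine output layer. Each hidden neuron applies one of $\lfloor\cdot\rfloor,\rho_1,\rho_2,\sigma$. The class $\mathcal N_\sigma(W,L,P)$ contains the networks of width at most $W$ and depth at most $L$ whose weights and biases lie in $[-P,P]$. Put

$$\mathcal P_\sigma(W,L,\varepsilon)=\inf\{P\ge2:\text{ every }f\in\mathcal F\text{ is uniformly within }\varepsilon\text{ of some }\Phi\in\mathcal N_\sigma(W,L,P)\}.$$

Fan et al. take $\sigma=\rho_{\rm inv}$, where $\rho_{\rm inv}(t)=1/t$ for $t\ge1$ and $\rho_{\rm inv}(t)=2-t$ otherwise. As in their work, four $\rho_2$ neurons compute a product through $4uv=(u+v)^2-(u-v)^2$. Two $\rho_1$ neurons carry a value forward. Two floors extract a prescribed digit of an integer in a prescribed base.

**Definition 3 (Admissible Activation).** A continuous $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is affine on $(-\infty,-1]$ and on $[1,\infty)$, and its restriction to $[-1,1]$ is non-polynomial and extends holomorphically to a neighborhood of $[-1,1]$. Set

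$$E_d(\sigma)=\min_{\deg q\le d}\ \max_{[-1,1]}|\sigma-q|,\qquad \lambda_\sigma(t)=\max\{0,\ \log(1/E_{\lfloor t\rfloor}(\sigma))\}.$$

The function $\lambda_\sigma$ is finite and nondecreasing. For $k=d+1$, the $k$-th difference of $\sigma$ at $0$ with step $1/k$ equals $k^{-k}\sigma^{(k)}(\xi)$ for some $\xi\in[0,1]$, and has modulus at most $2^kE_d(\sigma)$. Hence

$$E_d(\sigma)\ge(2e)^{-d-1}\min_{[0,1]}\frac{|\sigma^{(d+1)}|}{(d+1)!}.\tag{1}$$

We use three standard facts about $\mathcal F$.

**(F1) Interpolation.** Let $X_M=[M]^D/M$. There is $c_0>0$ such that any values of modulus at most $c_0M^{-s}$ on $X_M$ are interpolated by some $f\in\mathcal F$. One takes a sum of smooth bumps with disjoint supports.

**(F2) Localization.** For $\mathbf x\in\Omega$, put $\mathbf m=\lfloor M\mathbf x\rfloor-\lfloor\mathbf x\rfloor\in[M]^D$ and $\mathbf y=M\mathbf x-\mathbf m\in\Omega$. Every $f\in\mathcal F$ satisfies

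$$f(\mathbf x)=T_{\mathbf m}(\mathbf y)+D^rM^{-s}g_{\mathbf m}(\mathbf y),$$

where the Taylor polynomial $T_{\mathbf m}$ has degree at most $r$ and coefficients in $[-1,1]$, and $g_{\mathbf m}\in\mathcal F$. Indeed, as a function of $\mathbf y$, the remainder multiplied by $M^s$ has vanishing derivatives up to order $r$ at $0$. Its derivatives of order $r$ have Hölder constant at most 1.

**(F3) Entropy** (Kolmogorov and Tikhomirov, 1959). For $0<\eta\le1$, the class $\mathcal F$ contains a uniform $\eta$-net of size at most $2^{C\eta^{-D/s}}$.

## 3 Fixed Architectures with an Analytic Activation

In this section, the positive constants $c,C$ may depend on $D,s,W,L,\sigma$, and $\varepsilon$ is sufficiently small in terms of these.

**Theorem 1 (Analytic Activation).** *There is $\kappa=\kappa(D,r)$ such that, for every admissible $\sigma$ and all $W,L\ge\kappa$,*

$$c\Big[H+\lambda_\sigma\big(H^{1/(4WL^2)}\big)\Big]\le\log\mathcal P_\sigma(W,L,\varepsilon)\le C\Big[H+\lambda_\sigma\big(H^{\kappa/(WL^2)}\big)\Big].$$

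*The lower bound holds for all $W\ge D$ and $L\ge2$. The upper bound is attained by one architecture with a fixed assignment of activations, which evaluates $\sigma$ only on $[-1,1]$.*

**Corollary 1 (Gap and Hierarchy).**

(a) *For admissible $\sigma$, the following are equivalent: some $(W,L)$ has $\log\mathcal P_\sigma\le H^{O(1)}$; some $(W,L)$ has $\log\mathcal P_\sigma=O(H)$; and $\lambda_\sigma(d)\le d^{O(1)}$.*

(b) *Let $\tau\ge1$ and $W,L\ge\kappa$. Let $\sigma(t)=\sum_j4^{-j^\tau}t^j$ on $[-1,1]$, with constant tails. Then $\log\mathcal P_\sigma=O(H)$ fails if $WL^2<\tau/4$ and holds if $WL^2\ge\kappa\tau$.*

(c) *With $\sigma(t)=\sum_j4^{-2^j}t^j$ instead, $\log\log\mathcal P_\sigma=H^{\Theta(1/(WL^2))}$. In particular, no fixed architecture is best.*

*Proof.* Part (a) follows directly from Theorem 1. Suppose $\sigma(t)=\sum_j4^{-\phi(j)}t^j$, where $\phi(0)\ge0$ and $\phi(j+1)\ge\phi(j)+1$. Truncating the series and applying (1) give $\lambda_\sigma(d)\asymp\phi(d+1)$. Theorem 1 then gives (b) and (c). ∎

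The obstruction does not come from the affine tails. By Yarotsky's theorem, the following activation is super-expressive together with the floor.

**Proposition 1 (Arbitrarily Fast Growth).** *For every nonincreasing $\omega:(0,1)\to[2,\infty)$, there is a non-polynomial entire $\sigma$ such that every $(W,L)$ has $\mathcal P_\sigma(W,L,\varepsilon)\ge\omega(\varepsilon)$ for all sufficiently small $\varepsilon$.*

### 3.1 Idea of the Proof of Theorem 1

*1. Replace the activation by a polynomial.* When $E_d(\sigma)$ is much smaller than a suitable power of $1/P$, the replacement perturbs the network only slightly. A floor can still detect the perturbation, but its output changes by at most one. So at each input, one of boundedly many polynomial networks gives nearly the original output.

*2. Count polynomial networks.* Integer parts of coefficients can be moved outside each floor. What remains involves only small integers, however large the parameters are. Such a network stores at most about $d^{O(WL^2)}$ bits on a grid.

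*3. Attain this capacity.* We encode the target in tables of $O(H)$ bits in total. We then read tables of $d^{\Omega(WL^2)}$ entries using only the first $d+1$ derivatives of $\sigma$.

### 3.2 Proof of the Lower Bound

Fix $W\ge D$ and $L\ge2$. Put

$$\Lambda=3^{WL},\qquad M=\big\lfloor(c_0/(10\Lambda\varepsilon))^{1/s}\big\rfloor,\qquad n=M^D\asymp H.$$

The *trace* of a function $\Psi$ is the map $X_M\to[2\Lambda]$ that counts the $j\in\{1,\dots,2\Lambda-1\}$ with $\Psi(\mathbf x)\ge5\varepsilon(j-\frac12)$. A class $\mathcal G$ *shadows* a class $\mathcal N$ if, for every $\Phi\in\mathcal N$, there are $\Psi_1,\dots,\Psi_\Lambda\in\mathcal G$ with $\min_j|\Phi(\mathbf x)-\Psi_j(\mathbf x)|\le\varepsilon$ for all $\mathbf x\in\Omega$.

**Lemma 1.** *If $\mathcal N$ approximates every $f\in\mathcal F$ within $\varepsilon$ and $\mathcal G$ shadows $\mathcal N$, then $\mathcal G$ has at least $2^{n/\Lambda}$ traces.*

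*Proof.* By (F1), each $v:X_M\to[2\Lambda]$ has some $f\in\mathcal F$ with $f=5\varepsilon v$ on $X_M$. Hence there are $\Lambda$ members of $\mathcal G$ such that, at each grid point, one of them is within $2\varepsilon$ of $5\varepsilon v$. Its trace equals $v$ at that point. Thus $v$ is determined by $\Lambda$ traces and a choice among them at each point. If there are $N$ traces, then $(2\Lambda)^n\le N^\Lambda\Lambda^n$. ∎

**Lemma 2 (Perturbation through Floors).** *Let $R\ge\max\{W+1,P\}$ bound all pre-activations and neuron outputs of $\Phi\in\mathcal N_\sigma(W,L,P)$ on $\Omega$. Let $G\ge R$ be a Lipschitz constant of $\sigma,\rho_1,\rho_2$ on $[-R-1,R+1]$, and put $\delta=\varepsilon G^{-5L}$.*

*Change each parameter by at most $\delta$, and replace $\sigma$ by any $\tilde\sigma$ within $\delta$ of it on that interval. Let $\Psi_e$ be the resulting network with $e_\nu\in\{-1,0,1\}$ added to the bias of each floor neuron $\nu$. Then $\min_e|\Phi(\mathbf x)-\Psi_e(\mathbf x)|\le\varepsilon$ for every $\mathbf x\in\Omega$.*

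*Proof.* Fix $\mathbf x$. We choose $e$ layer by layer so that the outputs of layer $j$ differ by at most $u_j=G^{5j}\delta$. This holds for $j=0$. If it holds for $j<L$, then before $e$ is added, the next pre-activations $z,\tilde z$ satisfy

$$|z-\tilde z|\le W(P+1)u_j+(WR+1)\delta\le2R^2u_j\le G^3u_j\le\varepsilon<1.$$

At a floor neuron, take $e_\nu=\lfloor z\rfloor-\lfloor\tilde z\rfloor$, so that the outputs agree. At any other hidden neuron they differ by at most $G^4u_j+\delta\le u_{j+1}$. At the output layer, the display is the claim. ∎

**Lemma 3 (Polynomial Networks).** *Let $\tilde\sigma$ be continuous and piecewise polynomial, with at most three pieces of degree at most $d$, where $d\ge2$. The number $N$ of traces of $\mathcal N_{\tilde\sigma}(W,L,\infty)$ satisfies*

$$\log N\le Cd^{2WL^2}\log(dM),$$

*with $C$ independent of $\tilde\sigma$.*

*Proof.* There are boundedly many layouts and assignments of activations, so fix one. Put $\Delta=(2d)^L$ and $T=(\Delta+1)^{WL}$. A polynomial of degree at most $\Delta$ in $WL$ variables has at most $T$ coefficients.

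For $\mathbf x\in X_M$, we attach an integer *state* to each input coordinate and each hidden neuron. This gives a vector $h=h(\mathbf x)$ with at most $WL$ entries. The input states are $Mx_i$. We maintain the following property: the pre-activation of a neuron $\nu$ in layer $j$ equals $Z_\nu(h)$, where $Z_\nu$ is a real polynomial of degree at most $(2d)^{j-1}$ in the states of earlier layers, with coefficients independent of $\mathbf x$.

- If $\nu$ is not a floor, let $h_\nu\in\{0,1,2\}$ number the half-open piece containing $Z_\nu(h)$. By Lagrange interpolation, the output is a polynomial of degree at most 2 in $h_\nu$ and at most $d$ in $Z_\nu(h)$.
- If $\nu$ is a floor, write $Z_\nu=A_\nu+B_\nu$, where $A_\nu$ has integer coefficients and $B_\nu$ has coefficients in $[0,1)$. Set $h_\nu=\lfloor B_\nu(h)\rfloor$. Since $A_\nu(h)$ is an integer, the output is $A_\nu(h)+h_\nu$.

In both cases the property passes to the next layer.

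The states up to layer $j$ have modulus at most $\beta_j$, where $\beta_0=M$ and $\beta_j=T\beta_{j-1}^\Delta$. Since $\log(T\beta_j)\le\Delta\log(T\beta_{j-1})$, we have $\log\beta_L\le\Delta^L\log(TM)$.

Now fix the states of all earlier layers at all points of $X_M$. The function $h_\nu$ on $X_M$ is then determined by the truth values of at most $k=n(2\beta_L+2\Lambda)$ inequalities of the form $B_\nu(h(\mathbf x))\ge t$ or $Z_\nu(h(\mathbf x))\ge t$, with prescribed thresholds $t$. The same holds for the trace at the output. These inequalities are affine in at most $T$ coefficients, so they have at most $(k+1)^T$ patterns. Multiplying over the neurons gives

$$\log N\le C+WL\,T\log(k+1)\le CT\Delta^L\log(TM)\le Cd^{WL^2+L^2}\log(dM).\qquad∎$$

*Proof of the lower bound in Theorem 1.* Suppose $P\ge2$ and $\mathcal N_\sigma(W,L,P)$ approximates $\mathcal F$ within $\varepsilon$. Since $\sigma$ is Lipschitz on $\mathbb R$, Lemma 2 applies to the whole class with $G\le P^C$. Thus $\log(1/\delta)\le C\log(P/\varepsilon)$.

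First keep $\sigma$ and round the parameters to multiples of $\delta$. Lemma 2 gives a shadowing class with at most $(P/\varepsilon)^C$ members. Lemma 1 yields $\log(P/\varepsilon)\ge cH$, and therefore

$$\log P\ge cH.\tag{2}$$

Next let $d=\lfloor H^{1/(4WL^2)}\rfloor$. Let $\tilde\sigma$ equal the best approximating polynomial of degree at most $d$ on $[-1,1]$, and extend it continuously with the slopes of the tails of $\sigma$. Then $|\sigma-\tilde\sigma|\le E_d(\sigma)$ on $\mathbb R$.

If $E_d(\sigma)\le\delta$, then $\mathcal N_{\tilde\sigma}(W,L,\infty)$ is a shadowing class. Lemmas 1 and 3 would give $cH\le C\sqrt H\log H$, which is false for small $\varepsilon$. Hence $E_d(\sigma)>\delta$. With (2), this gives $\lambda_\sigma(d)\le C\log(P/\varepsilon)\le C\log P$. Adding (2) completes the proof. ∎

*Proof of Proposition 1.* We take $\sigma(t)=\sum_ja_jt^j$ with $0<a_j\le1/j!$, so that $|\sigma(t)|,|\sigma'(t)|\le e^{|t|}$. For $d\ge2$, put $P_d=\omega(2^{-d-1})$. The constants $R_d,G_d$ of Lemma 2 for $\mathcal N_\sigma(d,d,P_d)$ can be chosen independently of the $a_j$. Choose each $a_j$ so small that

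$$a_j(R_d+1)^j\le2^{-j}\,2^{-d-1}G_d^{-5d}\qquad(2\le d<j).$$

We may assume $W\ge D$ and $L\ge2$. Let $2^{-d-1}<\varepsilon\le2^{-d}$ with $d\ge W,L$. By Lemma 2, the networks using the degree-$d$ Taylor polynomial of $\sigma$ shadow $\mathcal N_\sigma(W,L,P_d)$. By Lemma 3, they have at most $2^{(\log H)^C}$ traces. For small $\varepsilon$, Lemma 1 therefore gives $\mathcal P_\sigma(W,L,\varepsilon)\ge P_d\ge\omega(\varepsilon)$. ∎

### 3.3 Proof of the Upper Bound

The *cost* of a network is $\log\max\{2,P\}$, where $P$ is its parameter magnitude. Composing boundedly many networks of bounded size increases the largest cost by at most a constant factor. The next lemma is proved in Section 5.

**Lemma 4 (Table Lookup).** *For all integers $w,l\ge1$, there is an architecture of width $O(w)$ and depth $O(l)$, with absolute implied constants, that has the following property. If $d>w$, $b\ge1$ and $n\le d^{wl^2}$, it realizes every map $[n]\to[2^b]$ exactly at cost at most*

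$$C_{w,l,\sigma}\big((n+d^{6l})\,b+\lambda_\sigma(d)\big).$$

*It evaluates $\sigma$ only on $[-1,1]$.*

*Proof of the upper bound in Theorem 1.* Apply (F2) with $M=\lceil(A H/\log H)^{1/D}\rceil$, and put $\eta=\varepsilon M^s/(4D^r)$. If the constant $A$ is large enough, (F3) gives an $\eta$-net $\{g_j\}\subset\mathcal F$ with at most $\sqrt H$ members.

Since $\eta\asymp(\log H)^{-s/D}$, there is an integer $J\le(\log H)^C$ such that $|g(\mathbf y)-g(\lfloor J\mathbf y\rfloor/J)|\le\eta$ for all $g\in\mathcal F$ and $\mathbf y\in\Omega$. With $N=\binom{D+r}{r}$, we store:

1. the $N$ coefficients of $T_{\mathbf m}$, each to precision $\varepsilon/(4N)$, in $N$ tables indexed by $\mathbf m$;
2. an index $j(\mathbf m)$ with $\|g_{\mathbf m}-g_{j(\mathbf m)}\|_\infty\le\eta$, in one table indexed by $\mathbf m$;
3. the values $D^rM^{-s}g_j(\mathbf k/J)$, to precision $\varepsilon/4$, in one table indexed by $j$ and $\mathbf k\in[J+1]^D$.

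After affine rescaling, each table has $n\le CH/\log H$ integer entries of $b\le C\log H$ bits.

The network computes $\mathbf m$, $\mathbf y$ and $\lfloor J\mathbf y\rfloor$. It reads the tables in items 1 and 2, evaluates the stored polynomial at $\mathbf y$, and adds entry $(j(\mathbf m),\lfloor J\mathbf y\rfloor)$ of the last table. The error comes from rounding the coefficients, passing to the net, discretizing $\mathbf y$, and rounding the last table. Each of these contributes at most $\varepsilon/4$.

By Lemma 4, the width and depth are at most $C_1w$ and $C_1l$, where $C_1=C_1(D,r)\ge1$. Set

$$\kappa=24C_1^3,\qquad w=\lfloor W/C_1\rfloor,\qquad l=\lfloor L/C_1\rfloor,\qquad d=\big\lceil H^{2/(wl^2)}\big\rceil.$$

For small $\varepsilon$, we have $d>w$, $n\le d^{wl^2}$, and $d\le H^{3/(wl^2)}\le H^{\kappa/(WL^2)}$. Since $wl\ge24$, we also have $d^{6l}\le C\sqrt H$. The cost is therefore at most $C(H+\lambda_\sigma(d))$. ∎

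## 4 Growing Architectures with the Reciprocal Activation

We return to $\sigma=\rho_{\rm inv}$ and let all three resources vary. In this section, constants depend only on $D$ and $s$.

**Theorem 2 (Width, Depth and Magnitude).** *There is $\kappa'$ such that, for all $W,L\ge\kappa'$ and all $P\ge1$,*

$$\sup_{f\in\mathcal F}\ \inf_{\Phi\in\mathcal N_{\rho_{\rm inv}}(W,L,P)}\ \sup_\Omega|f-\Phi|\ \asymp\ \big(W^2L\,2^L\log(WP)\big)^{-s/D}.$$

For fixed $W$ and $L$, this gives $\log P\asymp H$. For fixed $W$ and $P$, it determines the necessary depth up to an additive constant: $L=\log H-\log\log H+O(1)$.

The idea is that repeated squaring produces a number with about $2^L\log(WP)$ bits. Meanwhile, the other neurons select one of about $W^2L$ stored parameter vectors. The large number lets a fixed network read that many bits from the selected vector.

*Proof of the upper bound.*

*A fixed local network.* By (1), the function $\rho_{\rm inv}(t+2)=1/(t+2)$ on $[-1,1]$ has $\lambda_\sigma(d)=O(d)$. Theorem 1 and (F2) therefore give a fixed architecture $\mathcal A$ with the following property. For all $M$, all large $R$ and all $f\in\mathcal F$, there are parameter vectors $\theta_{\mathbf m}$ with entries in $[-R,R]$ such that

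$$|f(\mathbf x)-\mathcal A(\mathbf y;\theta_{\mathbf m})|\le CM^{-s}(\log R)^{-s/D}\qquad(\mathbf x\in\Omega).\tag{3}$$

*Large numbers.* Let $\lfloor W/2\rfloor$ neurons of the first layer output the constant $P$. Sum them and square once per layer. Layer $j\ge2$ then holds

$$R_j=(\lfloor W/2\rfloor P)^{2^{j-1}}.$$

Once $R_j$ is available, a subnetwork with parameters at most $R_j$ can be simulated with parameters at most 1. To do so, compute each pre-activation $z$ as the product of $R_j$ and $z/R_j$. This multiplies the width and depth of the subnetwork by constants.

*Selection.* Let $w=\lfloor W/C_2\rfloor$, $l=\lfloor L/C_2\rfloor$ and $M=\lfloor(w^2l)^{1/D}\rfloor$, where $C_2$ is a large constant. Using floors, encode $\mathbf m$ as a triple $(t,a,b)\in[l]\times[w]^2$. For any numbers $u_{t,a,b}\in[0,1]$,

$$u_{t,a,b}=\sum_{t'<l}\ \sum_{b'<w}\rho_1\Big(\sum_{a'<w}u_{t',a',b'}\mathbf 1_{a=a'}+\mathbf 1_{tw+b=t'w+b'}-1\Big).$$

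Each indicator is a hat function of an integer and needs three $\rho_1$ neurons. Accumulating the outer sum one term at a time takes width $O(w)$ and depth $O(l)$, with parameters at most $(WL)^C$. Boundedly many copies of this subnetwork select all entries of $(\theta_{\mathbf m}+R)/(2R)$.

*Assembly.* For large $\kappa'$, we have $R_{\lceil L/4\rceil}\ge(WL)^C$. So $\mathbf m$, $\mathbf y$ and the selection can be computed with parameters at most 1, between layers $\lceil L/4\rceil$ and $L/2$, alongside the squaring.

Take $R=R_{L-C_3}$ for a large constant $C_3$. The last $C_3$ layers recover $\theta_{\mathbf m}$ and evaluate $\mathcal A(\mathbf y;\theta_{\mathbf m})$, using $\rho_2$ neurons to multiply each weight by its input. Since $M^D\asymp W^2L$ and $\log R\asymp2^L\log(WP)$, the claim follows from (3). ∎

*Proof of the lower bound.* We use the bound of Warren (1968): $k$ inequalities $p_i\ge0$, with polynomials of degree at most $\delta$ in $U$ real variables, have at most $(Ck\delta)^U$ patterns of truth values.

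After padding to width $W$, there are at most $L4^{WL}$ choices of depth and activations. Fix one; it has $U\le2W^2L$ parameters. The values in layer $j$ are bounded by $V_j$, where $V_0=1$ and $V_j=(2WPV_{j-1})^2$. Thus $\log V_j\le2^{j+1}\log(2WP)$.

Let $n=M^D$. We partition the parameter set layer by layer. At layer $j$, we test whether $z\ge t$ for each pre-activation $z$, each input in $X_M$, and each integer $|t|\le V_j$. These tests determine every floor value, every active piece and, at the last layer, whether the output is nonnegative.

On a cell fixed by the earlier layers, each pre-activation in layer $j$ is a quotient of polynomials in the parameters, with positive denominator and degrees at most $(3W)^j$. Indeed, an activation at most doubles the degrees. An affine combination multiplies them by at most $W$ and adds one.

Applying Warren's bound within each cell, the logarithm of the number of output patterns on $X_M$ is at most

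$$\log(L4^{WL})+U\sum_{j\le L}\log\big(CnWV_j(3W)^j\big)\le C\big(Q+W^2L^2\log n\big),$$

where $Q=W^2L2^L\log(WP)$.

Write $n=KQ$ with $K\ge1$. Since $W^2L^2\log Q\le CQ$, the right side is at most $CQ(1+\log K)$. This is less than $n$ once $K$ exceeds a constant. Hence, for some $M$ with $M^D\asymp Q$, a sign pattern on $X_M$ is missed by every network. By (F1), some $f\in\mathcal F$ takes the values $\pm c_0M^{-s}$ with that pattern. Every network has error at least $c_0M^{-s}$ on this $f$. ∎

## 5 Proof of Lemma 4

Throughout this section, $d\ge2$ and $\lambda=\lambda_\sigma(d)$. Constants $C$ in cost estimates may depend on $w,l,\sigma$.

### 5.1 Proof Idea of Lemma 4

*1. Evaluate polynomials with one analytic neuron.* As in Yarotsky (2021), we read the fractional part of $K\sigma(a+vx)$. For suitable $a$ and $v$, the Newton coefficients of $x\mapsto\sigma(a+vx)$ decrease rapidly. One number $K$ can then prescribe all of them modulo 1.

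*2. Share the depth through the CRT.* Composing $l$ such modules reaches degree $d^l$. The CRT lets one evaluation of that degree serve $wl$ arguments at once, giving $(d^l)^{wl}$ addresses.

*3. Shorten the table first.* The previous step lengthens the integers by a factor $d^{O(l)}$. We therefore apply it only after cutting out a correspondingly short block of the table.

### 5.2 Proof of Lemma 4

**Lemma 5 (Separated Derivatives).** *There is a closed interval $I\subset[-1,1]$ of length $\ell$, with $d\log(1/\ell)\le C(d^2+\lambda)$, such that*

$$\min_I|\sigma^{(d+1)}|\ge2^{-\lambda-1},\qquad \min_I|\sigma^{(j)}|\ge\ell\max_I|\sigma^{(j+1)}|\quad(0\le j\le d).$$

*Proof.* Let $g=\sigma^{(d+1)}$, and let $\|\cdot\|$ be the maximum norm on $[-1,1]$. Taylor's theorem gives $\|g\|\ge E_d(\sigma)\ge2^{-\lambda}$.

By Cauchy's estimate, $|g|\le C^d(d+1)!$ on a fixed Bernstein ellipse. Hence the $k$-th Chebyshev coefficient of $g$ has modulus at most $C^d(d+1)!\,\varrho^{-k}$, for a fixed $\varrho>1$. For some $N\le C(d^2+\lambda)$, the partial sum $g_N$ therefore satisfies $\|g-g_N\|+\|g'-g_N'\|\le\|g\|$.

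Markov's inequality $\|g_N'\|\le N^2\|g_N\|$ now gives $\|g'\|\le3N^2\|g\|$. So $\|g\|/2\le|g|\le\|g\|$ on an interval $I_{d+1}$ of length $1/(6N^2)$.

Suppose $0<u\le|\sigma^{(j+1)}|\le2u$ on an interval $I_{j+1}$ of length $t$. At one endpoint, $|\sigma^{(j)}|$ takes a value $u'\ge ut/2$. Let $I_j\subset I_{j+1}$ be the interval of length $t/16$ at that endpoint. On $I_j$ we have $\frac34u'\le|\sigma^{(j)}|\le\frac54u'$, so the induction continues. Moreover,

$$\min_{I_j}|\sigma^{(j)}|\ge\tfrac38ut\ge|I_j|\max_{I_{j+1}}|\sigma^{(j+1)}|.$$

Take $I=I_0$. Then $\ell=16^{-d-1}/(6N^2)$, and the bound on $\ell$ follows from $d\log N\le d^2+CN$. ∎

**Lemma 6 (Three-Neuron Evaluation).** *Let $\pi$ be a real polynomial of degree at most $d$, and let $B,X\ge2$ be integers. There are $a,v,K$ such that*

$$\pi(x)=\lfloor BK\sigma(a+vx)\rfloor-B\lfloor K\sigma(a+vx)\rfloor$$

*for every integer $0\le x\le X$ with $\pi(x)\in[B]$. The arguments $a+vx$ lie in $[-1,1]$, and the cost is at most $C(d\log B+d^2\log X+\lambda)$.*

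*Proof.* Let $a$ be the left endpoint of $I$, and put $\eta=(4B(d+2)X^{d+1})^{-1}$ and $v=\eta\ell$. Then $a+vx\in I$ for $0\le x\le\max\{X,d\}$. Newton's formula gives

$$\sigma(a+vx)=\sum_{j=0}^{d+1}c_j\binom xj,\qquad c_j=v^j\sigma^{(j)}(\xi_j),\quad\xi_j\in I,$$

where only $c_{d+1}$ depends on $x$. By Lemma 5, $0<|c_{j+1}|\le\eta|c_j|$.

Write $(\pi(x)+\frac12)/B=\sum_{j\le d}\theta_j\binom xj$. Choose $K_d,\dots,K_0$, in this order, so that

$$|K_jc_j|\le\tfrac12,\qquad(K_j+\dots+K_d)\,c_j\equiv\theta_j\pmod1.$$

Put $K=K_0+\dots+K_d$. For $j\le d+1$, we have $\sum_{i<j}|K_ic_j|\le\frac12\sum_{i\ge1}\eta^i\le\eta$. Hence $Kc_j$ is within $\eta$ of $\theta_j$ modulo 1 for $j\le d$, and $|Kc_{d+1}|\le\eta$.

The numbers $\binom xj$ are integers in $[0,X^{d+1}]$. So $K\sigma(a+vx)$ is within $1/(4B)$ of $(\pi(x)+\frac12)/B$ modulo 1, which proves the identity. Finally, $|K|\le1/|c_d|\le2^{\lambda+1}v^{-d-1}$, and Lemma 5 gives the cost. ∎

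Lemma 6 provides two modules of constant size.

- **Small tables.** By interpolation, any map $[d]\to[2^b]$ costs at most $C(db+d^3+\lambda)$.
- **Powers.** For $j\le d$, the map $x\mapsto x^j$ on $[2^b]$ costs at most $C(d^2b+\lambda)$.

*Proof of Lemma 4.* Put $\Delta=d^l$, $k=wl$ and $n'=\lceil n/\Delta^6\rceil$. Then $n'\le\Delta^k$.

*Step 1: polynomials of degree $\Delta$.* Let $\pi(x)=\sum_{j\le\Delta}\pi_jx^j$, where $x$ and the $\pi_j$ are integers in $[2^u]$. Consider

$$(Z+x)^\Delta\sum_{j\le\Delta}\pi_j\,j!\,(\Delta-j)!\,Z^j.\tag{4}$$

As a polynomial in $Z$, this has nonnegative integer coefficients with sum at most $2^{u(\Delta+1)}(\Delta+1)!$. Its coefficient of $Z^\Delta$ is $\Delta!\,\pi(x)$.

Fix an integer $Z$ larger than this bound, with $\log Z\le C\Delta^2u$. Then $\Delta!\,\pi(x)$ is a base-$Z$ digit of (4). The second factor of (4) is a constant, and the first is obtained by $l$ successive $d$-th powers. All the integers have at most $C\Delta^3u$ bits. Thus $\pi(x)$ is computed in width $O(1)$ and depth $O(l)$, at cost $C(\Delta^5u+\lambda)$.

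*Step 2: the map $i\mapsto2^{bi}$ on $[n']$.* Write $i=\sum_{j<k}i_j\Delta^j$ with $i_j\in[\Delta]$, and put $F_j(t)=2^{b\min\{t\Delta^j,\,n'\}}$. Then $2^{bi}=\prod_jF_j(i_j)$.

By Bertrand's postulate, there are distinct primes $p_0,\dots,p_{k-1}$ in $(\Delta2^{n'b},\Delta2^{n'b+k}]$. Let $p$ be their product. Interpolate $F_j$ on $[\Delta]$ modulo $p_j$, and combine the coefficients by the CRT. This gives one polynomial $\pi$ of degree less than $\Delta$, with coefficients in $[p]$, such that

$$\pi(t)\equiv F_j(t)\pmod{p_j}\qquad(t\in[\Delta],\ j\in[k]).$$

Choose $e_j\in[p]$ congruent to 1 modulo $p_j$ and to 0 modulo the other primes. Set $x=\sum_je_ji_j$. Then $x\equiv i_j\pmod{p_j}$, and so

$$F_j(i_j)=\pi(x)\bmod p_j\qquad\text{for every }j\in[k].$$

The network forms $x$ in $l$ rounds, extracting $w$ digits of $i$ in each. It evaluates $\pi(x)$ by Step 1, with $u\le C\Delta n'b$. In each of $l$ further rounds, it extracts $w$ residues $y_1,\dots,y_w$ and multiplies them into a running product $y_0$. All the $y_j$ are at most $2^{n'b}$.

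To make each round of constant depth, fix $Y=((w+1)2^{n'b})^{w+1}+1$. Since $w+1\le d$, one power module computes

$$\Big(\sum_{j=0}^wy_jY^{2^j}\Big)^{w+1}.$$

The only way to write $2^{w+1}-1$ as a sum of $w+1$ powers of two is to use each of $1,2,\dots,2^w$ once. So the base-$Y$ digit in position $2^{w+1}-1$ equals $(w+1)!\prod_jy_j$.

Altogether, Step 2 has width $O(w)$, depth $O(l)$ and cost $C(\Delta^6n'b+\lambda)$.

*Step 3: reading the table.* Suppose an integer $y$ consists of $q$ blocks of $\beta$ bits, numbered from 0 starting at the most significant. Block $j$ equals

$$\Big\lfloor\frac{y\,2^{j\beta}}{2^{(q-1)\beta}}\Big\rfloor-2^\beta\Big\lfloor\frac{y\,2^{j\beta}}{2^{q\beta}}\Big\rfloor.\tag{5}$$

Given $y$ and $2^{j\beta}$, this needs one product and two floors.

Pad the table to $d^{6l}n'$ entries and concatenate them into a string of $S=\Delta^6n'b$ bits. Let $i$ be the requested index. In stage $t=1,\dots,6l$, split the current string into $d$ blocks of $\beta_t=S/d^t$ bits and keep the block containing entry $i$. Its number $j$ is a base-$d$ digit of $\lfloor i/n'\rfloor$.

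In stage 1, a small table returns the block itself, at cost $C(d\beta_1+d^3+\lambda)$. In stage $t\ge2$, a small table returns $2^{j\beta_t}$, at cost $C(d^2\beta_t+d^3+\lambda)$, and (5) returns the block. Each of these costs is at most $C(S+\lambda)$.

After $6l$ stages, $n'$ entries remain. Step 2 applied to $i\bmod n'$, followed by (5), returns the requested one.

The architecture depends only on $w$ and $l$, and it has width $O(w)$ and depth $O(l)$. Its cost is at most $C(S+\lambda)$, where $S\le(n+d^{6l})b$. ∎

## 6 Conclusion

For the activations of Fan et al., the quantity $W^2L2^L\log(WP)$ determines the optimal error up to constants (Theorem 2). For a general analytic activation, a fixed network must also distinguish the activation from polynomials of degree $H^{\Theta(1/(WL^2))}$, and this can cost arbitrarily more than the entropy (Theorem 1). The reciprocal avoids this cost because polynomials approximate it only at a geometric rate.

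Some limitations remain. The two sides of Theorem 1 differ by a constant factor in the exponent of the degree, and we have not optimized the thresholds $\kappa$ and $\kappa'$. Theorem 2 concerns magnitude only, and its networks use parameters of high precision. Finally, the upper bound in Theorem 1 relies on analyticity, and we do not know the corresponding law for activations of finite smoothness.
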